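\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Bern}{\mathrm{Bern}}

\title{When Exploration Does Not Pay: Asymptotic Minimax Optimality of Greedy Consumers with Many Products and a Large Stock of Reviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of $T$ consumers chooses among $K$ products. Product $d$ starts with $m_d\ge1$ independent ratings in $[0,1]$ from an unknown distribution, and each consumer adds a rating of the product she chose. We compare greedy consumers, who choose the highest current average, with a planner who may explore in any adaptive way. The criterion is worst-case expected regret per consumer. For every $K$, $T$ and vector of counts, both regrets lie within $O(\sqrt{\log(2+\log K)/\min_d m_d})$ of one explicit quantity. Suppose that $K\to\infty$, that the counts are within a fixed factor of one another, and that $T=o(\sum_d m_d)$. Then the ratio of the two regrets tends to one, so greedy is minimax optimal including the leading constant. For such counts the ratio diverges if $T/\sum_d m_d\to\infty$. For equal counts $m$, with $L=\log(Km/(m+T))\to\infty$ and $L=o(m)$, the minimax regret is asymptotic to $\sqrt{L/(2m)}$. In this regime Thompson Sampling with a uniform prior on a fixed rating scale is worse by a factor of at least $\sqrt2-o(1)$. If also $T\ge m\sqrt L$, the best possible exploration improves on greedy by exactly $(\frac12+o(1))\sqrt{(\log L)/m}$.
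\end{abstract}

\section{Introduction}

A diner goes to the restaurant with the best average rating and then posts a rating of her own. The next diner does the same, and nobody ever experiments. How much better off would these diners be if a planner could send each of them wherever it liked?

Atanasov, Mallmann-Trenn and Seven \cite{AMS} study the first diner. When each of $K$ products has $m$ ratings, they show that her worst-case regret has order $\sqrt{(\log K)/m}$ and that no strategy has a better order. With unequal counts they prove an upper bound, explain why their lower bound does not carry over, and show that extra ratings for one product can raise greedy's worst-case regret. They also find that a confidence-bound rule can do worse than greedy, and attribute this to the absence of later rounds.

Once later rounds are present, the problem is a multi-armed bandit, where greedy is the standard example of a strategy that fails. We show that with many products it remains optimal for a long time, and identify when this ends.

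\subsection{Results Overview}

Ratings are scaled to $[0,1]$, $m$ is the smallest initial count, and regret is worst-case expected regret per consumer.

First, we define an explicit number $\rho$ from the initial counts and the horizon $T$. Greedy's regret is at most $\rho+3/\sqrt m$. The regret of every adaptive strategy is at least $\rho-(\frac12\sqrt{\log(1+m\rho^2)}+4)/\sqrt m$ (Theorem~\ref{thm:main}). Both bounds hold for every number of products, rating scale, vector of counts and horizon. The lower bound holds even for a planner who uses the first $T-1$ consumers only to gather information for the last. If $K\to\infty$, the counts are comparable, and $T$ is of smaller order than the total number $N$ of initial ratings, then greedy is asymptotically minimax (Corollary~\ref{cor:opt}).

Second, we determine up to universal constants how much exploration gains, for all counts and horizons (Theorem~\ref{thm:long}). For comparable counts, the ratio of greedy's regret to the minimax regret has order $\sqrt{1+T/N}$. So greedy stops being optimal at the scale where the stock of ratings has doubled.

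Third, we take equal counts, with $L=\log(Km/(m+T))\to\infty$ and $L=o(m)$, and find the second-order term of the minimax regret. For $T\ge m\sqrt L$, exploration is worth exactly $(\frac12+o(1))\sqrt{(\log L)/m}$ (Theorem~\ref{thm:second}). The iterated logarithm in the first result is therefore necessary, and its coefficient is sharp.

Finally, in that regime Thompson Sampling with a uniform prior on a fixed scale is asymptotically worse than greedy by a factor of at least $\sqrt2$. If also $T/m\to\infty$ and $\log K=o(m)$, UCB1 is worse by a factor of at least $3$ (Proposition~\ref{prop:others}).

\subsection{Related Work}

For a single decision, exact minimax rules for balanced samples are due to Schlag \cite{Sch}, Stoye \cite{Sto}, and Chen and Guggenberger \cite{CG}. Manski and Tetenov \cite{MT} bound greedy's regret in unbalanced designs. Xiao et al.\ \cite{Xiao} prove a lower bound for arbitrary counts and show that greedy matches it up to a logarithmic factor. Mahdian, Mao and Wang \cite{MMW} show that greedy is within a constant factor of optimal under known symmetric additive noise. In these papers the choice produces no new data.

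Our sequential model is the bandit with historical data of Shivaswamy and Joachims \cite{SJ}. The closest minimax results are those of Cheung and Lyu \cite{CL} and Sentenac, Lee and Szepesv\'ari \cite{SLS}. Their strategies explore, and their upper and lower bounds agree up to logarithmic factors. The scale in those bounds is the quantity $\bar m^{-1/2}$ of Section~\ref{sec:long}. For bounded ratings, Theorem~\ref{thm:long} gives the leading constant of the minimax regret whenever that regret is of larger order than $\bar m^{-1/2}$.

Banihashem et al.\ \cite{BHSS} study myopic consumers with initial samples and prove that they fail to learn with positive probability. Positive results for greedy typically assume diverse contexts \cite{Kan} or many near-optimal arms \cite{BHJK,JLP}. Li, Fan and Hong \cite{LFH} show that greedy sampling finds the best of many alternatives with probability bounded away from zero on a budget of optimal order, given a fixed gap. Zhou, Li and Wang \cite{ZLW} give finite-horizon regret envelopes for greedy and regularized greedy with a fixed number of Bernoulli arms. We know of no earlier result in which greedy attains the leading constant of the minimax regret against all adaptive strategies with a growing horizon.

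Several of our tools are borrowed. Comparison with the running minimum of a good arm's average appears in \cite{BHJK,LFH}. The lower bound truncates a likelihood ratio in the manner of Lai and Robbins \cite{LR}. Our exploring strategies use the MOSS index of Audibert and Bubeck \cite{AB} and Schlag's reduction to binary outcomes \cite{Sch}.

\section{The Model}

\subsection{States and Observations}

The set of products is $D=\{1,\dots,K\}$ with $K\ge2$; this $K$ is the $n_d$ of \cite{AMS}. There are $n_r\ge2$ equally spaced ratings, scaled so that the lowest is $0$ and the highest is $1$. On the scale $\{1,\dots,n_r\}$, all regrets are multiplied by $n_r-1$.

A \emph{state} $S$ gives each product a distribution of ratings, with mean $\mu_d$. We fix a best product $d^*$ and write $\mu^*$ for its mean. The ratings $X_{d,1},X_{d,2},\dots$ of product $d$ follow its distribution, and all ratings are independent. Let $\bar X_{d,n}$ be the average of the first $n$ of them.

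At the start, the first $m_d\ge1$ ratings of each product are visible. Put $\mathbf m=(m_d)_{d\in D}$, $m=\min_d m_d$ and $N=\sum_d m_d$. In round $t=1,\dots,T$, a product $d_t$ is selected and its next rating is revealed. Let $N_d(t)$ be the number of ratings of $d$ visible at the start of round $t$.

\subsection{Regret}

A \emph{strategy} $\sigma$ chooses $d_t$ from the history, possibly at random, and may depend on $\mathbf m$ and $T$. Define
\[
\gamma_T(\sigma)=\sup_S\frac1T\sum_{t=1}^T\E[\mu^*-\mu_{d_t}],\qquad
\gamma_T^*=\inf_\sigma\gamma_T(\sigma),\qquad
\gamma_T^\circ=\inf_\sigma\sup_S\E[\mu^*-\mu_{d_T}].
\]
The last quantity charges nothing for the first $T-1$ rounds. Replacing the last choice of a strategy by a uniformly random one of $d_1,\dots,d_T$ shows that $\gamma_T^\circ\le\gamma_T^*$. The game of \cite{AMS} is the case $T=1$.

\subsection{The Benchmark}

Let $\kl(u,q)$ be the KL divergence of $\Bern(u)$ from $\Bern(q)$, in natural logarithms. Let $\lambda=\lambda(\mathbf m,T)$ be the unique positive solution of
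\begin{equation}\label{eq:lambda}
\sum_{d\in D}e^{-\lambda m_d}=1+(T-1)\lambda,
\end{equation}
and put
\begin{equation}\label{eq:rho}
\rho=\rho(\mathbf m,T)=\max\{u-q:\ u,q\in[0,1],\ \kl(u,q)\le\lambda\}.
\end{equation}
Informally, product $d$ starts out overrated by $\rho$ with probability about $e^{-\lambda m_d}$, and it takes about $1/\lambda$ new ratings to expose it. Thus $\rho$ is the level at which there are just enough overrated products to occupy $T$ consumers.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] We have $\frac12\min\{1,\sqrt\lambda\}\le\rho\le\min\{1,\sqrt{\lambda/2}\}$ and $m\lambda\le\log K$. Also, $\rho\sim\sqrt{\lambda/2}$ as $\lambda\to0$, and $\rho\to1$ as $\lambda\to\infty$.
\item[(b)] If $\mu\ge0$, $y>0$ and $\mu+\rho+y\le1$, then $\kl(\mu+\rho+y,\mu)\ge\lambda+\max\{2y^2,\lambda y/\rho\}$.
\item[(c)] For $0<x\le1-\mu_d$,
\[
\Pp[\bar X_{d,j}\ge\mu_d+x\text{ for some }j\ge n]\le e^{-n\,\kl(\mu_d+x,\mu_d)}\le e^{-2nx^2}.
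\]
The symmetric bound holds for downward deviations.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The upper bound on $\rho$ is Pinsker's inequality. The other claims about $\rho$ follow from $\kl(\frac12+x,\frac12)\le4x^2$, from $\kl(\frac12+x,\frac12)\sim2x^2$ as $x\to0$, and from $\kl(1,e^{-\lambda})=\lambda$. Equation \eqref{eq:lambda} gives $Ke^{-\lambda m}\ge1$.

(b) We may assume $\mu>0$. The function $f(x)=\kl(\mu+x,\mu)$ exceeds $\lambda$ for $x>\rho$, so $f(\rho)\ge\lambda$. Since $f(0)=f'(0)=0$ and $f''\ge4$, we have $f(\rho+y)\ge f(\rho)+2y^2$ and $f(\rho+y)\ge(1+y/\rho)f(\rho)$.

(c) The averages form a reversed martingale. For $\theta>0$, Doob's inequality bounds the probability by $e^{-\theta(\mu_d+x)}\E e^{\theta\bar X_{d,n}}$. Hoeffding's estimate \cite{Hoe} of the infimum over $\theta$ gives the claim.
\end{proof}

We also record a formula for later use. For $0<q<h<1$ and $n$ binary ratings with average $x$, the likelihood ratio of $\Bern(h)$ to $\Bern(q)$ is
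\begin{equation}\label{eq:LR}
\exp\{n[\kl(x,q)-\kl(x,h)]\},
\end{equation}
and it increases with $x$.

\section{Strategies for the Decision Maker}

Each of the following strategies selects a product with the highest score. Ties may be broken in any way.

The \emph{greedy strategy} $\sigma_g$ gives product $d$ the score $\bar X_{d,N_d(t)}$. It uses neither the horizon nor the counts.

The \emph{upper confidence bound} strategy $\sigma_{\mathrm{UCB}}$, with parameter $\alpha>0$, uses the score
\[
\bar X_{d,N_d(t)}+\sqrt{\alpha\log(N+t-1)/N_d(t)}.
\]
The case $\alpha=2$ is UCB1 \cite{ACF}, with the initial ratings counted as past rounds.

\emph{Thompson Sampling} $\sigma_{\mathrm{TS}}$ starts from a $\mathrm{Dir}(1,\dots,1)$ prior for each product. In each round it independently draws a rating distribution from each posterior. The score is the mean of the drawn distribution.

\section{Results: Arbitrary Numbers of Observations}\label{sec:main}

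We state the main theorem, then the two propositions behind it, and then give the proofs. In asymptotic statements, $K$, $\mathbf m$ and $T$ may all vary.

\begin{theorem}[Greedy against all adaptive strategies]\label{thm:main}
For all $K\ge2$, $n_r\ge2$, $\mathbf m$ and $T\ge1$,
\[
\rho-\frac{\frac12\sqrt{\log(1+m\rho^2)}+4}{\sqrt m}\ \le\ \gamma_T^\circ\ \le\ \gamma_T^*\ \le\ \gamma_T(\sigma_g)\ \le\ \rho+\frac3{\sqrt m}.
\]
In particular, at every horizon,
\begin{equation}\label{eq:gap}
\gamma_T(\sigma_g)-\gamma_T^*\le\frac{\frac12\sqrt{\log(1+\min\{m,\log K\})}+7}{\sqrt m}.
\end{equation}
Along any sequence of problems with $m\lambda\to\infty$, we have $\gamma_T^\circ\sim\gamma_T^*\sim\gamma_T(\sigma_g)\sim\rho$.
\end{theorem}

\begin{corollary}\label{cor:opt}
Suppose that $\max_d m_d\le C_0m$ for a fixed $C_0$, that $K\to\infty$, and that $T=o(N)$. Then $m\lambda\to\infty$, and hence $\gamma_T(\sigma_g)/\gamma_T^*\to1$.
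\end{corollary}

\begin{proposition}[Regret of any group of greedy consumers]\label{prop:upper}
For every state and every fixed set $W$ of $k\ge1$ rounds, the greedy strategy satisfies
\[
\frac1k\sum_{t\in W}\E[\mu^*-\mu_{d_t}]\le\rho(\mathbf m,k)+\frac3{\sqrt m}.
\]
\end{proposition}

Thus, however long the process runs, fewer than $k$ consumers have expected regret above $\rho(\mathbf m,k)+3/\sqrt m$.

\smallskip\noindent\textbf{Proof idea.} A greedy consumer loses only if the best product is underrated or her own choice is overrated. The first error concerns a single product. The second cannot be reused, because her rating replaces the average that misled her.

\begin{proposition}[Regret lower bound]\label{prop:lower}
Let $w>0$ and $c\ge1$. Suppose that the products with $m_d\ge w$ contribute at least a fraction $1/c$ of the sum in \eqref{eq:lambda}. Then
\[
\gamma_T^\circ\ge\rho-\frac{\frac12\sqrt{\log(1+w\rho^2)}+1+ce}{\sqrt w}.
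\]
\end{proposition}

\noindent\textbf{Proof idea.} A planner can examine only about $T\lambda$ products closely. When all products are identical, some product is therefore examined very rarely. Nature can raise its mean by almost $\rho$ before the planner becomes likely to notice it.

\subsection{Greedy's regret upper bound}

The following lemma applies to every strategy.

\begin{lemma}[Total overestimation]\label{lem:over}
Fix a state, a strategy, a set $W$ of $k$ rounds and a real $w>0$. Take $\lambda$ and $\rho$ at horizon $k$, and put $O_{d,n}=(\bar X_{d,n}-\mu_d-\rho)^+$. Then
\[
\frac1k\,\E\sum_{t\in W}O_{d_t,N_{d_t}(t)}\mathbf 1\{N_{d_t}(t)\ge w\}\le\sqrt{\frac{\pi}{2w}}+\frac1w.
\]
\end{lemma}

\begin{proof}
For $n\ge w$, parts (b) and (c) of Lemma~\ref{lem:basic} give $\E\sup_{j\ge n}O_{d,j}\le e^{-n\lambda}I$, where
\[
I=\int_0^\infty e^{-w\max\{2y^2,\lambda y/\rho\}}\,dy\le\min\Big\{\sqrt{\frac\pi{8w}},\ \frac1{w\lambda}\Big\}.
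\]
Each pair $(d,n)$ equals $(d_t,N_{d_t}(t))$ in at most one round. So the contribution of product $d$ to the sum is at most $\sum_nO_{d,n}$, and it is also at most $k\sup_nO_{d,n}$. In both expressions $n\ge\max\{m_d,w\}$. Since $\sum_{j\ge0}e^{-j\lambda}\le1+1/\lambda$, the expected contribution is at most $Ie^{-\lambda m_d}\min\{k,1+1/\lambda\}$. By \eqref{eq:lambda}, the total is at most
\[
I\,(1+(k-1)\lambda)\min\{k,1+1/\lambda\}\le I\,\big(k+(k-1)(1+\lambda)\big)\le k(2I+\lambda I).
\]
The two bounds on $I$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\xi=\sup_{n\ge m}(\mu^*-\bar X_{d^*,n})^+$. Lemma~\ref{lem:basic}(c) gives $\E\xi\le\sqrt{\pi/(8m)}$. The selected product always has an average of at least $\mu^*-\xi$. Hence, with $\rho=\rho(\mathbf m,k)$,
\[
\mu^*-\mu_{d_t}\le\xi+\bar X_{d_t,N_{d_t}(t)}-\mu_{d_t}\le\xi+\rho+O_{d_t,N_{d_t}(t)}.
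\]
Apply Lemma~\ref{lem:over} with $w=m$, and use $\sqrt{\pi/8}+\sqrt{\pi/2}+1<3$.
\end{proof}

\subsection{Regret lower bound}\label{sec:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $s=\frac12\sqrt{\log(1+w\rho^2)/w}$. The claim is trivial if $s\ge\rho$, so assume $s<\rho$. Let $(u,q)$ attain the maximum in \eqref{eq:rho}, and put $h=u-s$. Then $0<q<h<1$.

\emph{Hard states.} Under $\Pp_0$, all products have $\Bern(q)$ ratings. Under $\Pp_d$, product $d$ has $\Bern(h)$ ratings and the others are unchanged. These states use only the lowest and highest ratings, so they exist for every $n_r$.

\emph{A neglected product.} Fix a strategy and let $J=\lceil1/\lambda\rceil$. Let $A_d$ be the event that $d_T=d$ or that $d$ is selected at least $J$ times in the first $T-1$ rounds. At most $1+(T-1)/J$ of these events occur together, so
\[
\sum_{d\in D}\Pp_0[A_d]\le1+(T-1)\lambda\le c\sum_{d:\,m_d\ge w}e^{-\lambda m_d}.
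\]
Hence some $d$ with $m_d\ge w$ satisfies
\begin{equation}\label{eq:neglect}
\Pp_0[A_d]\le ce^{-\lambda m_d}\le ce^{1-\lambda n},\qquad\text{where }n=m_d+J-1.
\end{equation}

\emph{Change of measure.} The rating $X_{d,n+1}$ is revealed only after the $J$-th selection of $d$, and by then $A_d$ has occurred. So $A_d$ is determined by $X_{d,1},\dots,X_{d,n}$, the ratings of the other products, and the strategy's randomization. The likelihood ratio of $\Pp_d$ to $\Pp_0$ for these variables is \eqref{eq:LR} at $x=\bar X_{d,n}$. When $\bar X_{d,n}\le u$, it is at most
\[
e^{n[\kl(u,q)-\kl(u,h)]}\le e^{n(\lambda-2s^2)}.
\]
Together with \eqref{eq:neglect} and Lemma~\ref{lem:basic}(c), this gives
\[
\Pp_d[A_d]\le\Pp_d[\bar X_{d,n}>u]+e^{n(\lambda-2s^2)}\Pp_0[A_d]\le(1+ce)e^{-2ws^2}\le\frac{1+ce}{\rho\sqrt w}.
\]
Under $\Pp_d$ and outside $A_d$, the last consumer loses $h-q=\rho-s$. Her expected regret is therefore at least $\rho-s-\rho\,\Pp_d[A_d]$, which proves the claim.
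\end{proof}

\subsection{Greedy is asymptotically minimax}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Proposition~\ref{prop:upper} with $W=\{1,\dots,T\}$, and Proposition~\ref{prop:lower} with $w=m$ and $c=1$. Lemma~\ref{lem:basic}(a) gives $m\rho^2\le\min\{m,\log K\}$, and hence \eqref{eq:gap}.

Now let $m\lambda\to\infty$. By passing to subsequences, we may assume that either $m\to\infty$ or $m$ is bounded. If $m\to\infty$, then $m\rho^2\ge\frac14\min\{m,m\lambda\}\to\infty$, so both error terms are $o(\rho)$.

If $m$ is bounded, then $\lambda\to\infty$ and $\rho\to1$. Repeat the argument of Section~\ref{sec:lower} with $q=e^{-\lambda/2}$, $h=1$, $w=m$ and $c=1$. Eventually $J=1$, and the counting step gives a product with $\Pp_0[A_d]\le e^{-\lambda m_d}$. The likelihood ratio is at most $q^{-m_d}$, so $\Pp_d[A_d]\le e^{-\lambda/2}$. Thus $(1-e^{-\lambda/2})^2\le\gamma_T^\circ\le\gamma_T(\sigma_g)\le1$, and all four quantities tend to one.
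\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Suppose that $m\lambda\le a$ along a subsequence. Then \eqref{eq:lambda} gives $Ke^{-C_0a}\le1+aT/m$. This is impossible, because $K\to\infty$ and $T=o(Km)$.
\end{proof}

\section{Results: Long Horizons}\label{sec:long}

The term $m^{-1/2}$ in greedy's regret does not vanish as $T$ grows, because a good product with poor initial ratings may never be tried. A planner can reduce this term. Define the \emph{water level} $\bar m>m$ by
\[
\sum_{d\in D}(\bar m-m_d)^+=T.
\]
It is the common count to which $T$ new ratings could raise the least reviewed products. We write $\asymp$ for equality up to universal positive constant factors.

\begin{theorem}[What exploration gains]\label{thm:long}
There is a universal constant $C$ such that, for all $K\ge2$, $n_r\ge2$, $\mathbf m$ and $T\ge1$,
\begin{equation}\label{eq:water}
\rho-C\sqrt{\frac{\log(2+\bar m\rho^2)}{\bar m}}\le\gamma_T^\circ\le\gamma_T^*\le\rho+\frac C{\sqrt{\bar m}}.
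\end{equation}
Moreover, $\gamma_T^*\asymp\rho+\bar m^{-1/2}$ and $\gamma_T(\sigma_g)\asymp\rho+m^{-1/2}$.
\end{theorem}

\begin{proof}
Put $w=\bar m/2$. Each product with $m_d<w$ contributes more than $w$ to the sum defining $\bar m$. So there are at most $T/w$ such products.

\emph{Upper bound in \eqref{eq:water}.} Give a product with $n$ ratings the score $\bar X_{d,n}+b(n)$, where $b(n)=\sqrt{\log^+(w/n)/n}$, and select the highest score. This is greedy with a bonus that disappears once a product has $w$ ratings. Let $\xi=\sup_{n\ge1}(\mu^*-\bar X_{d^*,n}-b(n))^+$. For $w>1$, Lemma 9.3 of \cite{LS}, applied to the $1$-subgaussian variables $2(X_{d^*,j}-\mu^*)$, states that $\Pp[\xi>x]\le15/(4wx^2)$ for $x>0$. Hence $\E\xi\le4/\sqrt w$. For $w\le1$ the same bound holds because $\xi\le1$.

If round $t$ selects $d$ at count $n$, its loss is at most $\xi+\bar X_{d,n}-\mu_d+b(n)$. Each pair $(d,n)$ is used at most once. Apart from $\xi$, the pairs with $n<w$ therefore contribute an expected total of at most
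\[
\frac Tw\sum_{1\le n<w}\Big(\frac1{2\sqrt n}+b(n)\Big)\le\frac Tw\,(1+\sqrt{2\pi})\sqrt w,
\]
where we compared the sum with an integral. By Lemma~\ref{lem:over}, the pairs with $n\ge w$ contribute at most $T(\rho+\sqrt{\pi/(2w)}+1/w)$. Since $w\ge\frac12$, the upper bound follows.

\emph{Lower bound in \eqref{eq:water}.} If $w\lambda<4$, then $\rho\le\sqrt{2/w}$ and the bound is trivial. If $T=1$, then $\bar m\le m+1\le2m$, so no product has $m_d<w$. If $T\ge2$ and $w\lambda\ge4$, then at most $T/w\le(T-1)\lambda/2$ products have $m_d<w$. They contribute at most half of the sum in \eqref{eq:lambda}. In the last two cases, Proposition~\ref{prop:lower} applies with $c=2$.

\emph{The order of $\gamma_T^*$.} In view of \eqref{eq:water}, it suffices to show $\gamma_T^\circ\ge1/(32\sqrt{\bar m})$. This is the standard two-point argument (compare \cite{CL,SLS}). Let $d_0$ be a most reviewed product and let $F=\{d\ne d_0:m_d<\bar m\}$. Then $F$ is nonempty and $T\le2|F|\bar m$. Put $\Delta=1/(8\sqrt{\bar m})$.

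In the first state, $d_0$ is $\Bern(\frac12)$ and all other products are $\Bern(\frac12-\Delta)$. Some $d\in F$ is selected at most $2\bar m$ times in expectation. In the second state, this product is changed to $\Bern(\frac12+\Delta)$. The KL divergence between the two laws of the history is at most
\[
3\bar m\,\kl(\tfrac12-\Delta,\tfrac12+\Delta)\le32\bar m\Delta^2=\tfrac12 .
\]
By Pinsker's inequality, the probabilities of $d_T\ne d_0$ in the first state and of $d_T=d_0$ in the second sum to at least $\frac12$. So one of the two regrets is at least $\Delta/4$.

\emph{The order of $\gamma_T(\sigma_g)$.} Theorem~\ref{thm:main} gives the upper bound, and $\gamma_T(\sigma_g)\ge\gamma_T^*$ gives a lower bound of order $\rho$. It remains to obtain the order $m^{-1/2}$, through a learning failure as in \cite{BHSS}. Let product 1 have $m$ initial ratings and law $\Bern(\frac12)$. Let product 2 have law $\Bern(p)$, and let all other products always receive rating $0$. On the event
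\[
\bar X_{1,m}\le a\quad\text{and}\quad\bar X_{2,n}>a\ \text{ for all }n\ge m_2,
\]
greedy never selects product 1, and it loses at least $\frac12-p$ in every round.

For $m\ge16$, take $p=\frac12-m^{-1/2}$ and $a=\frac12-2m^{-1/2}$. The probability of the first condition is positive, and it has a positive limit by the central limit theorem. The second condition is independent of the first and has probability at least $1-e^{-2}$. For $m<16$, take $p=\frac14$ and $a=0$. The event then has probability at least $2^{-17}$.
\end{proof}

\begin{corollary}\label{cor:long}
If $\max_d m_d\le C_0m$, then $\gamma_T(\sigma_g)/\gamma_T^*$ equals $\sqrt{1+T/N}$ up to factors that depend only on $C_0$.
\end{corollary}

\begin{proof}
We have $\max\{m,T/K\}\le\bar m\le C_0m+T/K$. If $T\le N$, then $\bar m\le2C_0m$ and the ratio is bounded. If $T\ge N$, then $\bar m$ has order $T/K$. Also, \eqref{eq:lambda} gives $\lambda\le2K/T$, so $\rho\le\sqrt{K/T}\le m^{-1/2}$. By Theorem~\ref{thm:long}, the ratio has order $\sqrt{T/(Km)}$.
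\end{proof}

\section{Results: Equal Number of Observations}

Throughout this section every product starts with $m$ ratings, and
\begin{equation}\label{eq:regime}
L:=\log\frac{Km}{m+T}\to\infty,\qquad L=o(m).
\end{equation}
The first condition says that $K\to\infty$ and $T=o(Km)$. By Corollary~\ref{cor:opt}, $m\lambda\to\infty$. Once $m\lambda\ge1$, we have
\[
\tfrac12(1+T/m)\le1+(T-1)\lambda\le m\lambda(1+T/m).
\]
Equation \eqref{eq:lambda} and Lemma~\ref{lem:basic}(a) now give
\begin{equation}\label{eq:L}
L-O(\log L)\le m\lambda\le L+\log2,\qquad \lambda\to0,\qquad\rho\sim\sqrt{\frac L{2m}}.
\end{equation}
By Theorem~\ref{thm:main}, the minimax regret and greedy's regret are both asymptotic to $\sqrt{L/(2m)}$. The next theorem separates them.

\begin{theorem}[The exact value of exploration]\label{thm:second}
Under \eqref{eq:regime}, both $\gamma_T^\circ$ and $\gamma_T^*$ equal
\[
\rho-\Big(\frac12+o(1)\Big)\sqrt{\frac{\log L}m}.
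\]
If in addition $T\ge m\sqrt L$, then $\gamma_T(\sigma_g)=\rho+O(m^{-1/2})$, and so
\[
\gamma_T(\sigma_g)-\gamma_T^*=\Big(\frac12+o(1)\Big)\sqrt{\frac{\log L}m}.
\]
\end{theorem}

Taking $T=\lceil m\sqrt K\rceil$, with $K\to\infty$ and $\log K=o(m)$, shows that \eqref{eq:gap} can be asymptotically an equality.

\smallskip\noindent\textbf{Proof idea.} Suppose that the best product's advantage is slightly less than $\rho$. Its initial ratings are sometimes lucky enough to attract attention. A planner then identifies it and keeps it. Greedy abandons it as soon as its average falls back behind the overrated products.

\subsection{The second-order term of the minimax regret}

The lower bound follows from Theorem~\ref{thm:main}, since $m\rho^2\sim L/2$. We prove the upper bound. All estimates below are uniform over states.

\emph{The strategy.} Independently replace each initial rating $x$ by a $\Bern(x)$ draw, and let $Z_d$ be the resulting average for product $d$. Then $mZ_d$ is binomial with parameters $m$ and $\mu_d$. Shortlist the $k=\lceil T/m\rceil$ products with the largest $Z_d$, breaking ties by label. Note that $e^L\le K/k\le2e^L$, so eventually $k<K$.

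If $k=1$, always select the shortlisted product. Otherwise run MOSS on the shortlist, using only new ratings. With $k$ arms and rewards in $[0,1]$, MOSS has expected total regret at most $49\sqrt{kT}$ \cite{AB}. Here $k\le2T/m$, so this is $O(m^{-1/2})$ per consumer. It remains to bound the expected gap between $\mu^*$ and the best mean on the shortlist.

\emph{Controlling the competitors.} Consider the $k$ highest-ranked products other than $d^*$. Let $Y$ be the smallest of their values $Z_d$, and let $Q$ be the largest of their means. The pair $(Y,Q)$ is independent of $Z_{d^*}$. If $d^*$ is not shortlisted, these $k$ products form the shortlist. So the gap is at most
\[
G=(\mu^*-Q)\,\mathbf 1\{Z_{d^*}\le Y\}.
\]

Put $\kappa_d=\kl(Z_d,\mu_d)$ if $Z_d>\mu_d$, and $\kappa_d=0$ otherwise. Let $\kappa$ be the $k$-th largest $\kappa_d$ over $d\ne d^*$. Lemma~\ref{lem:basic}(c) gives $\Pp[\kappa_d>x]\le e^{-mx}$. Applying Markov's inequality to the number of such products gives $\Pp[\kappa>x]\le2e^{L-mx}$. At least one of the $k$ products above has $\kappa_d\le\kappa$, and it has $\mu_d\le Q$ and $Z_d\ge Y$. Consequently
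\begin{equation}\label{eq:YQ}
Y>Q\quad\Longrightarrow\quad\kl(Y,Q)\le\kappa .
\end{equation}
In particular $G\le\sqrt{\kappa/2}+|\mu^*-Z_{d^*}|$, and so $\E G^2=O(L/m)$.

Let $\lambda'=(L+\log(2L))/m$. The event $\kappa>\lambda'$ has probability at most $1/L$. By the Cauchy--Schwarz inequality, it contributes $O(m^{-1/2})$ to $\E G$. Now condition on the values $Z_d$ for $d\ne d^*$, and assume $\kappa\le\lambda'$. By \eqref{eq:YQ}, Lemma~\ref{lem:basic}(b) and \eqref{eq:L},
\[
Y-Q\le\rho':=\rho\lambda'/\lambda=\rho+o(m^{-1/2}).
\]

\emph{Using the luck of the best product.} Let $H$ be the distribution function of $Z_{d^*}$. The conditional mean of $G$ is $g=(\mu^*-Q)H(Y)$. Markov's inequality gives $(\mu^*-Y)H(Y)\le\E(\mu^*-Z_{d^*})^+\le m^{-1/2}$. Therefore
\begin{equation}\label{eq:g}
g\le(Y-Q)^+H(Y)+m^{-1/2}.
\end{equation}
Fix $\varepsilon\in(0,1)$, and put $s=\frac{1-\varepsilon}2\sqrt{(\log L)/m}$ and $\delta=L^{-1/2+\varepsilon/3}$. We claim that eventually $g\le\rho'-s$.

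If $Y\ge\mu^*+s$, this holds because $\mu^*-Q\le Y-Q-s$. Otherwise we show that $(Y-Q)^+H(Y)\le(1-\delta)\rho'$. There are three cases.
\begin{itemize}
\item Suppose $Y\le\mu^*-s$. Then $H(Y)\le e^{-2ms^2}=o(1)$.
\item Suppose $|Y-\mu^*|<s$ and $\mu^*(1-\mu^*)\ge(1-\varepsilon)/4$. Then $s$ is at most $\sqrt{(1-\varepsilon)\log L}$ standard deviations of $Z_{d^*}$. By the Berry--Esseen theorem,
\[
1-H(Y)\ge L^{-(1-\varepsilon)/2+o(1)}-O_\varepsilon(m^{-1/2})\ge\delta,
\]
because $m^{-1/2}=o(L^{-1/2})$.
\item Suppose $|Y-\mu^*|<s$ and $\mu^*(1-\mu^*)<(1-\varepsilon)/4$. We may assume $Y>Q$. Every $p\in[Q,Y]$ is within $s+\rho'=o(1)$ of $\mu^*$, so $p(1-p)\le(1-\varepsilon/2)/4$. Hence
\[
\lambda'\ge\kl(Y,Q)=\int_Q^Y\frac{Y-p}{p(1-p)}\,dp\ge\frac{2(Y-Q)^2}{1-\varepsilon/2}.
\]
Since $\rho'\sim\sqrt{\lambda'/2}$, eventually $Y-Q\le(1-\varepsilon/5)\rho'\le(1-\delta)\rho'$.
\end{itemize}
Now $\delta\rho'\sim L^{\varepsilon/3}/\sqrt{2m}$, which eventually exceeds $s+m^{-1/2}$. So \eqref{eq:g} proves the claim. We conclude that $\gamma_T^*\le\rho-s+O(m^{-1/2})$. Letting $\varepsilon\to0$ proves the first part of Theorem~\ref{thm:second}. \qed

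\subsection{The second-order term of greedy's regret}

We need many products to remain overrated after further ratings arrive.

\begin{lemma}\label{lem:stay}
Let $n\ge1$, $J\ge0$ and $0<q<v<1-2/\sqrt n$. The averages $\bar X_j$ of independent $\Bern(q)$ ratings satisfy
\[
\Pp[\bar X_j\ge v\text{ for all }n\le j\le n+J]\ge\tfrac12\exp\{-(n+J)\,\kl(v+2/\sqrt n,\,q)\}.
\]
\end{lemma}

\begin{proof}
Put $h=v+1/\sqrt n$. Consider the event that $|\bar X_j-h|<1/\sqrt n$ for all $n\le j\le n+J$. Under $\Bern(h)$ it has probability at least $1-2e^{-2}>\frac12$, by Lemma~\ref{lem:basic}(c). On this event, the likelihood ratio \eqref{eq:LR} for $n+J$ ratings is at most $\exp\{(n+J)\kl(v+2/\sqrt n,q)\}$. Changing measure gives the claim.
\end{proof}

For the rest of the section, put $\eta=m^{-1/2}$ and $J=\lceil1/\lambda\rceil$. By \eqref{eq:L}, $\eta=o(\rho)$ and $J=o(m)$.

\begin{lemma}[A crowd of overrated products]\label{lem:crowd}
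Assume \eqref{eq:regime}, and let $K-1$ of the products have $\Bern(q)$ ratings. Suppose that $0<q<v<1-2\eta$ and $\kl(v+2\eta,q)\le\lambda-a/m$, where $a\to\infty$. Then, under any strategy, the following holds with probability $1-O(e^{-a})$. In every round, at least $e^a/250$ of these products have at most $m+J$ ratings and an average of at least $v$.
\end{lemma}

\begin{proof}
Count those of the $K-1$ products with $\bar X_{d,j}\ge v$ for all $m\le j\le m+J$. The count is binomial. Eventually $\lambda\le1$ and $J\lambda\le2$. By Lemma~\ref{lem:stay} and \eqref{eq:lambda}, its mean $M$ satisfies
\[
M\ge\tfrac14Ke^{-m\lambda+a-2}\ge\tfrac18e^{a-2}(1+T\lambda).
\]
By Chebyshev's inequality, the count is at least $M/2$ with probability at least $1-4/M$. At most $T/J\le T\lambda$ products are selected $J$ or more times, and eventually $T\lambda\le M/4$. This leaves at least $M/4\ge e^a/250$ products in every round.
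\end{proof}

We also use the following consequence of Lemma~\ref{lem:basic}(c):
\begin{equation}\label{eq:few}
\E\,\#\{n\ge m:\bar X_{d^*,n}\ge\mu^*+\eta\}\le\sum_{n\ge1}e^{-2n/m}\le m/2.
\end{equation}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:second}]
Let $(u,q)$ attain the maximum in \eqref{eq:rho}. Give one product $\Bern(u-4\eta)$ ratings and all others $\Bern(q)$ ratings. Put $v=u-3\eta$. By convexity, $\kl(u-\eta,q)\le\lambda(1-\eta/\rho)$. So Lemma~\ref{lem:crowd} applies with $a=m\lambda\eta/\rho\ge\sqrt{2m\lambda}$, and its conclusion fails with probability $O(1/L)$.

When that conclusion holds, greedy selects the best product only at counts $n$ with $\bar X_{d^*,n}\ge v=\mu^*+\eta$. Every other selection loses $\rho-4\eta$. By \eqref{eq:few},
\[
\gamma_T(\sigma_g)\ge(\rho-4\eta)\Big(1-O(1/L)-\frac m{2T}\Big)\ge\rho-O(m^{-1/2}),
\]
where we used $T\ge m\sqrt L$ and \eqref{eq:L}. Theorem~\ref{thm:main} gives the matching upper bound.
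\end{proof}

\subsection{Confidence bounds and Thompson Sampling}

In the one-shot experiments of \cite{AMS}, greedy had lower mean regret than Thompson Sampling in every tested setting. The next result is a worst-case counterpart. It continues to hold when there are many later rounds in which exploration could pay off.

\begin{proposition}\label{prop:others}
Assume equal counts and \eqref{eq:regime}, and fix $n_r$ and $\alpha$.
\begin{itemize}
\item[(a)] $\liminf\gamma_T(\sigma_{\mathrm{TS}})/\gamma_T(\sigma_g)\ge\sqrt2$.
\item[(b)] If also $T/m\to\infty$ and $\log K=o(m)$, then $\liminf\gamma_T(\sigma_{\mathrm{UCB}})/\gamma_T(\sigma_g)\ge1+\sqrt{2\alpha}$.
\end{itemize}
\end{proposition}

\begin{proof}
Recall that $\gamma_T(\sigma_g)\sim\rho\sim\sqrt{\lambda/2}$. Fix $\varepsilon\in(0,1)$. In both parts all ratings are $0$ or $1$, and every product except the best has mean $\frac12$.

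(a) Put $x=(1-\varepsilon)\rho/\sqrt2$, $v=\frac12+x$ and $z=\frac12+2x$. Let $\mu^*=z-\varepsilon x$. Since $\kl(v+2\eta,\frac12)\sim(1-\varepsilon)^2\lambda/2$, Lemma~\ref{lem:crowd} applies with $a=m\lambda/2$.

Consider a product with $n\in[m,m+J]$ ratings, of which $i\ge vn$ equal $1$. Its score is at least the drawn probability of the top rating, which has law $\mathrm{Beta}(i+1,n-i+n_r-1)$. With $n'=n+n_r-1$, this exceeds $z$ with probability
\[
\Pp[\mathrm{Bin}(n',z)\le i]\ge\Pp[\mathrm{Bin}(n',z)\le vn]\ge e^{-(2+o(1))mx^2}=e^{-((1-\varepsilon)^2+o(1))a}.
\]
The second inequality is Lemma~\ref{lem:stay} with $J=0$, applied to $n'$ draws from $\Bern(1-z)$. With probability $1-o(1)$ there are at least $e^a/250$ such products, and their scores are independent given the history. So in each round, some inferior product has a score above $z$ with probability $1-o(1)$, uniformly over rounds.

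Given the history, the best product's score has variance at most $1/(4m)$, and its mean is within $n_r/m$ of the current average. Since $x\sqrt m\to\infty$, Lemma~\ref{lem:basic}(c) and Chebyshev's inequality show that this score is below $z$ with probability $1-o(1)$, again uniformly. The regret is therefore at least $(1-o(1))(2-\varepsilon)x$. Let $\varepsilon\to0$.

(b) Put $\beta=\sqrt{\alpha\log(Km)/m}$. Then $\beta\to0$, and Lemma~\ref{lem:basic}(a) gives $\beta\ge\sqrt{2\alpha}\,\rho$. Let $v=\frac12+(1-\varepsilon)\rho$ and $\mu^*=v+(1-\varepsilon)\beta$. Lemma~\ref{lem:crowd} applies with $a=\varepsilon m\lambda$. So, with probability $1-o(1)$, every round has an inferior product with score at least $v+(1-o(1))\beta$.

Once the best product has $16m/\varepsilon^2$ ratings, its bonus is at most $(\frac14+o(1))\varepsilon\beta$. On the event just described, it is then selected only if its average is at least $\mu^*+\varepsilon\beta/2\ge\mu^*+\eta$. By \eqref{eq:few}, it is selected $O(m/\varepsilon^2)+o(T)=o(T)$ times in expectation. The regret is therefore at least $(1-\varepsilon-o(1))(\rho+\beta)$. Let $\varepsilon\to0$.
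\end{proof}

\section{Conclusions}

Worst-case regret from repeated choice by ratings has two sources. One is the crowd of overrated products, measured by $\rho$. Greedy consumers expose these products as quickly as any planner can, to first order. The other is the risk of overlooking a good product with poor early ratings. It has order $m^{-1/2}$ for greedy and $\bar m^{-1/2}$ for a planner. With many comparably reviewed products and $T=o(N)$, the first source dominates and greedy is asymptotically minimax. When $T/N\to\infty$, the second source makes greedy worse by an unbounded factor.

We have not determined the limiting ratio when $T/N$ tends to a positive constant; we show only that it is bounded. Our comparisons concern worst cases and do not say that greedy is best at each state. The numerical constants are not optimized, and our bounds on the ratio converge only at a logarithmic speed.

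\end{document}
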